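# About the time of convergence to the entropic correspondence matrix on a transport network with populous districts

Claude

*Autonomous unpublished manuscript*

## 1. Apartment exchange model¹

¹ *The entropic model goes back to Wilson [1]. The dynamics is that of Gasnikova and Nagapetyan [2], in the time scale of [3].*

Let a town of $N$ residents be divided into $n\ge2$ districts, with $L_i$ homes and $W_i$ jobs in district $i$, so that $\sum L_i=\sum W_i=N$. The entry $x_{ij}$ of the correspondence matrix counts the people whose home is in $i$ and whose job is in $j$. A nonnegative integer matrix with row sums $L_i$ and column sums $W_j$ will be called a *table*.

Two residents from the cells $(i,j)$ and $(k,l)$, where $i\ne k$ and $j\ne l$, may exchange apartments. This adds to $x$ the matrix $s=1_{kj}+1_{il}-1_{ij}-1_{kl}$. Given travel costs $c_{ij}$, the transition has rate
$$q(x,x+s)=N^{-1}x_{ij}x_{kl}\exp(c_{ij}+c_{kl}-c_{kj}-c_{il}).$$
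The process is reversible with respect to
$$\mu(x)\propto\omega(x)=\prod_{i,j}\frac{A_{ij}^{x_{ij}}}{x_{ij}!},\qquad A_{ij}=\mathrm e^{-2c_{ij}}.$$
This law concentrates near the prediction of the entropic model: the unique matrix of the form $x^*_{ij}=u_iv_jA_{ij}$, with $u_i,v_j>0$, that has the given margins.

Such a justification of the entropic model requires that equilibrium be reached in reasonable time. Call $\mu(x)q(x,x')$ the *conductance* of a transition, and put
$$\mathcal E(F)=\frac12\sum_{x,x'}\mu(x)q(x,x')|F(x)-F(x')|^2,\qquad t_{\rm rel}=\sup_F\frac{\operatorname{Var}_\mu F}{\mathcal E(F)}.$$
Let $t_{\rm mix}$ be the first time at which, from every initial table, the law of the process is within $1/4$ of $\mu$ in total variation.

In [3] it is stated, with a sketch of proof, that the process approaches $x^*$ in a time proportional to $\ln N$, with an unspecified coefficient. The case $c=0$ is studied in [4]. The cutoff theorems of [5, 6] fix the number of types and the rate constants and let $N\to\infty$.

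Here the costs are distances in an arbitrary undirected network, which may grow with $N$. We assume that the edges are short and that the districts have large, polynomially comparable populations. We bound both times by one topological characteristic of the network. When $L=W$, the bounds are exact up to polynomial factors.

## 2. Transport network model

Let $\Gamma$ be a connected simple undirected graph on the districts, with positive edge lengths. Let $c_{ij}$ be the shortest-path distance; an inverse temperature can be absorbed in the lengths. We assume that every edge is a shortest path between its ends, since deleting the other edges does not change $c$.

A *cycle* will mean an oriented simple cycle $\gamma$. Its length is $|\gamma|$, and its *price* is $\mathrm e^{|\gamma|/2}$. We identify a cycle with the unit flow along it. A *filling* of an integer circulation $m$ is a list of cycles, possibly repeated, whose sum is $m$. Define
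$$\operatorname{Area}(m)=\min\Big\{\sum_t\mathrm e^{|\gamma_t|/2}:\ \sum_t\gamma_t=m\Big\},\qquad \Delta(p)=\max_{\gamma,\ 1\le p'\le p}\operatorname{Area}(p'\gamma).$$
For a tree put $\Delta(p)=p$. The function $\Delta$ is nondecreasing and subadditive, and $\Delta(p)\ge p$. The characteristic that governs convergence is
$$\tau=\Delta\big(\lceil\sqrt N\,\rceil\big)^2/N\ \ge1.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\ge3$ be an integer. Suppose that $L_i,W_i\ge N/K$ for all $i$, that every edge has length at most $\ln K$, and that $N\ge K^C$. Then*
$$t_{\rm rel}\le K^C\tau,\qquad t_{\rm mix}\le K^C\tau\ln N.$$
*If in addition $L_i=W_i$ for all $i$, then*
$$t_{\rm rel}\ge K^{-C}\tau,\qquad t_{\rm mix}\ge K^{-C}\tau\ln N.$$

The upper bounds remain true if only residents of adjacent districts may exchange, because the proof uses no other transitions.

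For a network drawn in the plane without crossings, $\tau$ is determined by the perimeter of the largest hole. Put
$$\ell=\max_{f\ne f'}\ \min\{|\gamma|:\gamma\text{ separates the faces }f\text{ and }f'\},$$
where the outer face is included. For a tree put $\ell=0$.

**Theorem 2.** *For a plane network, $\mathrm e^\ell\le\tau\le16n^2\mathrm e^\ell$. Hence, under the assumptions of Theorem 1, its upper bounds hold with $\mathrm e^\ell$ in place of $\tau$ and a larger $C$. If also $L=W$, then*
$$K^{-C}\mathrm e^\ell\ln N\le t_{\rm mix}\le K^C\mathrm e^\ell\ln N.$$

In the following examples the edges have unit length, $L_i=W_i=N/n$, $K=n$ and $N\ge n^C$.

**Example 1 (A lake).** For a square grid $\ell=4$. The mixing time is at most $n^C\ln N$, although the rates range over exponentially many orders of size. Now remove the interior of an $a\times a$ block. Then $\ell=4a$, and the mixing time is $\mathrm e^{4a}\ln N$ up to a power of $n$.

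**Example 2 (A dynamical analogue of the Braess paradox).** A town built along a path mixes in time at most $n^C\ln N$. A new road joining the two ends increases no distance, but it raises the mixing time to at least $n^{-C}\mathrm e^n\ln N$.

**Example 3 (Dependence on the population).** Take the unit grid on the surface of a cube of side $a\ge3$, and identify antipodal points. This network lies in the projective plane. Let $\gamma_0$ be a shortest noncontractible cycle, so $|\gamma_0|\ge a$.

A contractible closed walk with $O(n)$ edges lifts to the cube, and is therefore a sum of $O(n^2)$ unit squares. This applies to contractible cycles and, for noncontractible $\gamma$, to $2\gamma$ and $\gamma-\gamma_0$. On the other hand, every filling of $\gamma_0$ contains a noncontractible cycle. So, up to powers of $n$, the function $\Delta(p)$ is $p+\mathrm e^{|\gamma_0|/2}$, and $t_{\rm rel}$ is $1+\mathrm e^{|\gamma_0|}/N$. This town is exponentially slow when $N$ is polynomial in $n$, but the limit $N\to\infty$ does not show it.

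That winding numbers obstruct pair exchanges is known from simulations of spatial random permutations on a torus [7, 8], and our lower bound develops that idea. Theorem 1 shows that, under its assumptions, filling cycles is the only source of slowness beyond powers of $K$ and the factor $\ln N$.

## 3. Proof of the upper bounds in Theorem 1

We write $a\preceq b$ if $a\le K^Cb$, where the absolute constant $C$ may change from line to line. The exponent in the assumption $N\ge K^C$ is chosen last. Note that $n\le K$. The maximum norm is $\|\cdot\|$, cells are also denoted by single letters $e,f$, and $\xi^*=x^*/N$. For adjacent districts $i,k$ we have $K^{-2}\le A_{kj}/A_{ij}\le K^2$.

We use comparison along paths [9], and we combine a drift estimate far from $x^*$ with a local inequality near $x^*$, as in [10].

A *route* for a matrix $w$ is a sequence $0=z^0,z^1,\dots,z^p=w$ whose steps are exchanges between adjacent districts. Zero steps are ignored. Suppose that for every $x$ in a set $S$ all the $x+z^t$ are tables, and that step $t$ has conductance at least $a(x)/r_t$. We then say that the route has *cost* $(\sum_t\sqrt{r_t})^2$ on $S$ for the weight $a$. Translations are injective, so Minkowski's inequality gives
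$$\sum_{x\in S}a(x)\big(F(x+w)-F(x)\big)^2\le\text{cost}\cdot\mathcal E(F).\tag{1}$$
Here $\mathcal E$ may be restricted to any set containing the translated routes.

Fillings may be exponentially long, so they must be ordered. The Steinitz lemma [11] says that vectors of norm at most $1$ in a $d$-dimensional normed space, with zero sum, can be ordered so that all partial sums have norm at most $d$. Consequently, any filling $\gamma_1,\dots,\gamma_M$ of $m$ can be ordered so that
$$\|\gamma_1+\dots+\gamma_t-(t/M)m\|\le K^2\quad\text{for all }t.\tag{2}$$
Note also that $M\ge\|m\|$.

A *form* is an antisymmetric function $\lambda$ on directed edges, extended linearly to paths and circulations. Fix a spanning tree of $\Gamma$. Let $|\lambda|_*$ be the maximum of $|\lambda(\gamma)|$ over its fundamental cycles, or $0$ if there are none. Integration along the tree gives numbers $\varphi_i$ such that
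$$|\lambda(i\to k)-\varphi_k+\varphi_i|\le|\lambda|_*\quad\text{on every edge}.\tag{3}$$

**Lemma 1.** *There is a set $\mathcal M$ of at most $K^2$ circulations such that every form with $|\lambda|_*>0$ satisfies $\lambda(m)\ge|\lambda|_*$ for some $m\in\mathcal M$. Each $m\in\mathcal M$ has a filling of price $\preceq\sqrt\tau$ whose partial sums all have norm $\preceq1$.*

**Proof.** Put $Q=2K^4$ and $k=\lfloor\sqrt N/Q\rfloor$. For a fundamental cycle $\gamma$, in either orientation, order a cheapest filling of $kQ\gamma$ as in (2). Cut it into $k$ pieces at the positions $\lfloor aM/k\rfloor$, $0<a<k$.

The cheapest piece has price at most $\Delta(kQ)/k\le2Q\sqrt\tau$, and its partial sums have norm $\preceq1$. Its sum is $m_\gamma=Q\gamma+r$, where $\|r\|\le3K^2$. Expanding $r$ in fundamental cycles gives $|\lambda(r)|\le\frac32K^4|\lambda|_*$. So $\lambda(m_\gamma)\ge|\lambda|_*$ whenever $\lambda(\gamma)=|\lambda|_*$. Take $\mathcal M=\{m_\gamma\}$. ∎

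Let $\xi$ be a nonnegative real matrix with margins $L/N$ and $W/N$. Call a cell *heavy* if $\xi_e\ge K^{-9}$. Every row has an entry of at least $K^{-2}$.

Suppose that $\|x/N-\xi\|\le\eta\le K^{-11}$, and that $z$ is an integer matrix supported on heavy cells with $\|z\|_1\le\eta N$. Then $x+z\ge0$, and changing one unit at a time gives
$$\ln\frac{\omega(x+z)}{\omega(x)}=\sum_ez_e\ln\frac{A_e}{N\xi_e}+O(K^9\eta\|z\|_1).\tag{4}$$

We say that $\xi$ *has helpers* if for every edge $ik$ there is a column $h$ such that $(i,h)$ and $(k,h)$ are both heavy. Fix one such column for each undirected edge, and put
$$\Psi(i\to k)=1_{ih}-1_{kh},\qquad\lambda(i\to k)=\ln\frac{\xi_{kh}A_{ih}}{\xi_{ih}A_{kh}}.$$
Extend both linearly. For $z=\Psi(m)$, the sum in (4) equals $\lambda(m)$. A resident can now *walk* through the network by exchanging with a helper at each edge.

**Lemma 2.** *Let $\xi$ have helpers, and let $x$ be a table with $\|x/N-\xi\|\le K^{-11}$.*

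*(a) Let $i_0,\dots,i_p$ be a simple path or a cycle, and let $(i_0,j)$ be heavy. Then*
$$x^t=x-1_{i_0j}+1_{i_tj}+\Psi(i_0\dots i_t)$$
*are tables. Each nonzero step $x^t\to x^{t+1}$ is an exchange with conductance*
$$\succeq\ N\mu(x)\,\frac{A_{i_tj}}{A_{i_0j}}\,\mathrm e^{\lambda(i_0\dots i_t)}.$$

*(b) For every cycle $\gamma$ there is a route for $\Psi(\gamma)$ with at most $n$ steps, not depending on $x$. If $x+\Psi(\gamma)$ satisfies the same assumption as $x$, its conductances are*
$$\succeq\ N\mathrm e^{-|\gamma|}\min\{\mu(x),\mu(x+\Psi(\gamma))\}.$$

**Proof.** (a) The matrix $y=x^t-1_{i_tj}$ differs from $x$ only on heavy cells. By (4),
$$\omega(y)\succeq\omega(x)NA_{i_0j}^{-1}\mathrm e^{\lambda(i_0\dots i_t)}.$$
Also $\omega(x^t)\,x^t_{i_tj}=A_{i_tj}\,\omega(y)$. The next helper cell contains $\succeq N$ residents, and the exponential factor in the rate is at least $K^{-2}$. Multiplying these estimates gives the bound.

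(b) Suppose that $\lambda(\gamma)\ge0$. A cyclic sequence with nonnegative sum can be started so that all its partial sums are nonnegative. Choose $i_0$ in this way for the values of $\lambda$ along $\gamma$, and take any heavy cell $(i_0,j)$. Two vertices of $\gamma$ are at distance at most $|\gamma|/2$, so $A_{i_tj}/A_{i_0j}\ge\mathrm e^{-|\gamma|}$. Now apply (a).

If $\lambda(\gamma)<0$, reverse the route for $-\gamma$ that starts at $x+\Psi(\gamma)$. ∎

For a directed edge $i\to k$ write $a_j=A_{kj}/A_{ij}$, and define the imbalances
$$D_{jl}=a_j\xi_{ij}\xi_{kl}-a_l\xi_{il}\xi_{kj}.$$

**Lemma 3.** *Let $\varepsilon\le K^{-C}$, with $C$ large enough, and suppose that $|D_{jl}|\le\varepsilon$ for all edges and all $j,l$. Then $\xi$ has helpers. If moreover $|\lambda|_*\le\varepsilon$, then $\|\xi-\xi^*\|^2\preceq\varepsilon$.*

*The matrix $\xi^*$ has helpers and satisfies*
$$\xi^*_{jj}\ge K^{-4},\qquad|\ln\xi^*_{ij}|\preceq1,\qquad\xi^*_{kj}\succeq\xi^*_{ij}\ \text{ for $k$ on a shortest path from $i$ to $j$}.\tag{5}$$

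**Proof.** Choose $h,l$ with $\xi_{ih},\xi_{kl}\ge K^{-2}$. The bound on $D_{hl}$ gives $\xi_{kh}\ge K^{-2}(K^{-6}-\varepsilon)\ge K^{-9}$. So helpers exist.

Now assume $|\lambda|_*\le\varepsilon$, and put $u_i=\mathrm e^{\varphi_i}$ with $\varphi$ from (3). For the helper column $h$, divide $D_{jh}$ by $a_h\xi_{ih}$. This gives, on every edge,
$$\Big|\xi_{kj}-\frac{u_kA_{kj}}{u_iA_{ij}}\,\xi_{ij}\Big|\preceq\varepsilon.\tag{6}$$
Summing over $j$ and using $a_j\le\mathrm e^{2c_{ik}}$, we obtain
$$u_k/L_k\ge(1-K^C\varepsilon)\,\mathrm e^{-2c_{ik}}\,u_i/L_i.$$
Multiply these inequalities along a shortest path from any district $i$ to $j$. Every vertex $k$ of the path then satisfies $u_kA_{kj}\ge u_iA_{ij}/(2K)$.

By (6), the ratio $\xi_{kj}/(u_kA_{kj})$ therefore changes by $\preceq\varepsilon/(u_iA_{ij})$ at each step of the path. Hence
$$\|\xi-\zeta\|\preceq\varepsilon,\qquad\text{where }\zeta_{ij}=u_iA_{ij}\xi_{jj}/u_j\le2K\xi_{jj}.$$
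Summing over $i$ gives $\xi_{jj}\ge K^{-4}$, and so $|\ln\zeta_{ij}|\preceq1$. For $\xi=\xi^*$ the hypotheses hold with $\varepsilon=0$, which proves (5).

Finally, $\ln(\zeta/\xi^*)$ is a row term plus a column term, and $\xi-\xi^*$ has zero margins. Thus
$$\sum_e(\zeta_e-\xi^*_e)\ln\frac{\zeta_e}{\xi^*_e}=\sum_e(\zeta_e-\xi_e)\ln\frac{\zeta_e}{\xi^*_e}\preceq\varepsilon.$$
Each term on the left is at least $(\zeta_e-\xi_e^*)^2/\max(\zeta_e,\xi_e^*)$. ∎

**Lemma 4.** *Let $\rho$ be a fixed negative power of $K$. For every real function $F$,*
$$\mu\big(F^2;\ \|x-x^*\|\ge\rho N\big)\preceq N^{-1}\big(\tau\mathcal E(F)+\mu(F^2)\big).$$

**Proof.** Choose a negative power $\varepsilon$ of $K$ so small that the conclusion of Lemma 3 forces $\|\xi-\xi^*\|<\rho$. Then choose sufficiently small negative powers $\delta$ and $\eta$ of $K$.

We claim that for each $\xi$ with $\|\xi-\xi^*\|\ge\rho$ there is a matrix $w$, with a route whose terms have norm at most $R\preceq1$, such that on $\{x:\|x/N-\xi\|\le\eta\}$
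$$\mu(x+w)\ge(1+\delta)\mu(x),\qquad\text{and the cost for the weight $\mu$ is}\preceq\tau/N.\tag{7}$$

If $D_{jl}>\varepsilon$ for some edge and some $j,l$, let $w$ be the corresponding exchange. Its rate is $\succeq N$, and
$$\frac{\mu(x+w)}{\mu(x)}=\frac{a_jx_{ij}x_{kl}}{a_l(x_{il}+1)(x_{kj}+1)}\ge1+\delta.$$

Otherwise $|D_{jl}|\le\varepsilon$ everywhere, by antisymmetry. By Lemma 3, $\xi$ has helpers and $|\lambda|_*>\varepsilon$. Take $m\in\mathcal M$ with $\lambda(m)>\varepsilon$, and put $w=\Psi(m)$. Rotate the filling from Lemma 1 so that $\lambda$ is nonnegative on all its partial sums; their norms remain $\preceq1$. Concatenate the routes of Lemma 2(b).

By (4), the table reached after each cycle has measure at least $\mu(x)/2$, and the last one has measure at least $\mathrm e^{\varepsilon/2}\mu(x)$. The cost is $\preceq N^{-1}(\sum_t\mathrm e^{|\gamma_t|/2})^2\preceq\tau/N$. This proves (7).

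Tile $\mathbb Z^{n\times n}$ by cubes of side $\lfloor\eta N\rfloor$. Suppose that a cube $B$ contains a table $x^0$ with $\|x^0-x^*\|\ge\rho N$, and apply (7) with $\xi=x^0/N$. Let $B^\circ$ consist of the tables at distance more than $R$ from the complement of $B$. Multiply
$$F(x)^2\le(1+\delta/2)F(x+w)^2+(1+2/\delta)\big(F(x+w)-F(x)\big)^2$$
by $\mu(x)$ and sum over $B^\circ$. By (1) and (7),
$$\mu(F^2;B^\circ)\le(1-\delta/4)\,\mu(F^2;B)+K^C\tau N^{-1}\mathcal E_B(F),$$
where $\mathcal E_B$ contains only the transitions inside $B$. Therefore
$$\mu(F^2;B)\preceq\mu(F^2;B\setminus B^\circ)+\tau N^{-1}\mathcal E_B(F).$$
Sum over these cubes and average over all shifts of the tiling. A given table lies in a boundary layer for a fraction $\preceq1/N$ of the shifts. ∎

From now on heavy cells, helpers and $\Psi$ refer to $\xi^*$. Define the *core*, a cutoff function and the entropy by
$$\mathcal C=\{x:\|x-x^*\|\le3\rho N\},\qquad\chi(x)=\min\Big\{1,\Big(2-\frac{\|x-x^*\|}{\rho N}\Big)_+\Big\},$$
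$$H(x|y)=\sum_e\Big(x_e\ln\frac{x_e}{y_e}-x_e+y_e\Big),\qquad H(x)=H(x|x^*).$$
Let $\Pi$ be the product of the Poisson laws with means $x^*_e$. Then $\mu$ is $\Pi$ conditioned on the margins. By Stirling's bounds, every table satisfies
$$\mathrm e^{-H(x)-K^C\ln N}\le\Pi(x)\le\mathrm e^{-H(x)}.\tag{8}$$

A *small change* is an integer matrix $z$ supported on heavy cells with $\|z\|_1\le K^{C_0}$. The constant $C_0$ is large enough to cover all the cases below, none of which depends on $\rho$. Put $g_e(x)=\ln(x_e/x_e^*)$ on heavy cells. Fix $\rho$, a negative power of $K$, so small that $\rho\le K^{-13}$ and $\|g\|\le K^{-C_0-3}$ on $\mathcal C$. For $x\in\mathcal C$ and a small change $z$,
$$\Pi(x+z)/\Pi(x)=\exp\big(-g\cdot z+O(K^C/N)\big)\in[1/2,2].\tag{9}$$

For each cell $e=(i,j)$ fix a shortest path $\pi_e$ from $j$ to $i$, taking the edge itself when $i$ and $j$ are adjacent. Put
$$w_e=1_{ij}-1_{jj}+\Psi(\pi_e),\qquad Z(v)=\sum_ev_e\pi_e.$$
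The matrix $w_e-1_e$ is a small change. By Lemma 2(a) and (5), the walk along $\pi_e$ is a route for $w_e$. Started at $x\in\mathcal C$, or at a table differing from $x$ by a small change, it has
$$\text{conductances}\ \succeq x_e^*\,\mu(x).\tag{10}$$
If an integer matrix $v$ has zero margins, then $Z(v)$ is a circulation, and
$$v=\sum_ev_ew_e-\Psi(Z(v)).\tag{11}$$

**Lemma 5.** $\ \mu(HF^2)\preceq\tau\mathcal E(F)+\mu(F^2)$.

**Proof.** Put $G=\chi F$. Let $w$ be one of the matrices $w_e$, or one of the $\Psi(m)$ with $m\in\mathcal M$. In the second case let $e$ be any heavy cell. In both cases $w=1_e+z$ with $z$ a small change. By (9), on the core
$$b(x):=(x_e+1)\frac{\mu(x+w)}{\mu(x)}=b_w(x)\big(1+O(K^C/N)\big),\qquad\text{where }b_w=x_e^*\,\mathrm e^{-g\cdot z}.$$
There is a route for $w$ of cost $\preceq\tau$ on $\mathcal C$ for the weight $b\mu$. In the first case this is (10). In the second it follows from Lemmas 1 and 2(b) and from (9). Since $|\chi(x+w)-\chi(x)|\preceq1/N$,
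$$\sum_{x\in\mathcal C}\mu(x)b(x)\big(G(x+w)-G(x)\big)^2\preceq\tau\mathcal E(F)+\mu(F^2).\tag{12}$$

With $\psi=G\sqrt\mu$ and $d(x)=x_e+1$, the left side equals
$$\sum_x\big(\sqrt{d(x)}\,\psi(x+w)-\sqrt{b(x)}\,\psi(x)\big)^2.$$
Expand the square and use $2|\psi(x)\psi(x+w)|\le\psi(x)^2+\psi(x+w)^2$. Let primes denote values at $x-w$. In the resulting lower bound, the coefficient of $\psi(x)^2$ is
$$b-\sqrt{db}+d'-\sqrt{d'b'}\ \ge\ \tfrac12(\sqrt d-\sqrt b)^2+\tfrac12(b-b')+\tfrac12(d'-d).$$
Here $|b-b'|+|d-d'|\preceq1$. If $x-w$ is not a table, then $x_e=0$ and the coefficient is $b-\sqrt b$. In both cases the coefficient is at least $\frac14(\sqrt{x_e}-\sqrt{b_w})^2-K^C$. Summing (12) over $w$, we get
$$\mu(SG^2)\preceq\tau\mathcal E(F)+\mu(F^2),\qquad\text{where }S=\sum_w\big(\sqrt{x_e}-\sqrt{b_w}\big)^2.$$

Next we show that $H\preceq S$ on $\mathcal C$. Consider the form $\alpha=g\cdot\Psi$. The term of $S$ with $w=\Psi(m)$ equals $x_e(1-\mathrm e^{-\alpha(m)/2})^2\succeq N\alpha(m)^2$. So $N|\alpha|_*^2\preceq S$ by Lemma 1.

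Apply (3) to $\alpha$, and put $\zeta_{ij}=x_{ij}^*\exp(g_{jj}-\varphi_i+\varphi_j)$. Then $|\ln(b_{w_e}/\zeta_e)|\le K|\alpha|_*\le1$, so
$$\sum_e(\sqrt{x_e}-\sqrt{\zeta_e})^2\preceq S.$$
The matrix $\ln(\zeta/x^*)$ is a row term plus a column term. Hence $H(x|\zeta)=H(x)+H(x^*|\zeta)\ge H(x)$. We also have the elementary inequality
$$a\ln(a/b)-a+b\le C\big(1+\ln_+(a/b)\big)(\sqrt a-\sqrt b)^2,$$
and $\ln_+(N/\zeta_e)\preceq1$ by (5). Together these give $H\preceq S$.

We have thus bounded $\mu(H\chi^2F^2)$. On the set where $\chi<1$, use Lemma 4 and the bound $H\preceq N$, which follows from (5). ∎

Lemma 5 uses only the cheap circulations of Lemma 1. As Example 3 shows, these need not generate all circulations. To control the variance we will use jumps of length up to order $\sqrt N$.

The heavy cells form a connected bipartite graph on the rows and columns, since helpers exist and the diagonal is heavy. Fix a spanning tree $T$ of this graph. The entries $y=(x_e)_{e\notin T}$ determine an integer matrix $x(y)$ with the given margins. Raising $y_e$ by one adds to $x(y)$ a matrix $v^e$ with entries $0,\pm1$, supported on $T\cup\{e\}$.

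We extend $\mu$ from the core to all integer vectors $y\ge0$. Fix a smooth nondecreasing function $\kappa_0$ with $\kappa_0(t)=t$ for $|t|\le1/2$ and $\kappa_0(t)=\pm1$ for $\pm t\ge2$. Put $\kappa(t)=K^{-1}\kappa_0(K\ln t)$ for $t>0$, and $\kappa(t)=-1/K$ for $t\le0$. For $f\in T$ define a convex function on $\mathbb Z$ by $U_f(k)-U_f(k-1)=\kappa(k/x_f^*)$. Let
$$\nu(y)\propto\mathrm e^{-U(y)}\prod_{e\notin T}\frac{(x_e^*)^{y_e}}{y_e!},\qquad U(y)=\sum_{f\in T}U_f(x_f(y)).$$
On the core $\nu$ is proportional to $\mu$, and we normalize it so that they coincide there.

Let $\nabla_e$ be the forward difference in $y_e$. Since $|T|<2K$ and $|\kappa|\le1/K$,
$$b_e(y):=(y_e+1)\frac{\nu(y+1_e)}{\nu(y)}=x_e^*\,\mathrm e^{-\nabla_eU}\in[\mathrm e^{-2}x_e^*,\ \mathrm e^2x_e^*].\tag{13}$$
In particular $\nu$ is finite. Taylor's formula gives
$$\nabla_e\nabla_{e'}U=\sum_{f\in T}v^e_fv^{e'}_f\,\frac{\kappa'(x_f/x_f^*)}{x_f^*}+O(K^C/N^2).\tag{14}$$
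The sum is a positive semidefinite matrix in $(e,e')$, with entries $O(K^C/N)$.

**Lemma 6.** *Let $\operatorname{Var}_e$ be the conditional variance under $\nu$ given all coordinates except $y_e$. If $G$ has finite support and $\nu(G)=0$, then $\nu(G^2)\preceq\sum_e\nu(\operatorname{Var}_eG)$.*

**Proof.** We use the Bochner method for birth and death processes [12, 13]. Let
$$\mathcal L_eh=b_e\nabla_eh+y_e\big(h(y-1_e)-h(y)\big),\qquad\mathcal L=\sum_e\mathcal L_e.$$
For $h$ of finite support,
$$\begin{aligned}\nu\big((\mathcal Lh)^2\big)={}&\sum_e\nu\big(b_e(\nabla_eh)^2\big)+\sum_{e,f}\nu\big(b_eb_f\,\mathrm e^{-\nabla_e\nabla_fU}(\nabla_e\nabla_fh)^2\big)\\&+\sum_{e,f}\nu\big((1-\mathrm e^{-\nabla_e\nabla_fU})\,b_e\nabla_eh\;b_f\nabla_fh\big),\end{aligned}\tag{15}$$
where $e,f\notin T$. To verify this, write the left side as $-\sum_e\nu(b_e\nabla_eh\,\nabla_e\mathcal Lh)$, expand $\nabla_e\mathcal Lh$, and use $\nu(y_f\Phi(y))=\nu(b_f\Phi(y+1_f))$.

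By (14), the matrix $1-\mathrm e^{-\nabla_e\nabla_fU}$ is positive semidefinite up to entries $O(K^C/N^2)$. Also $\sum_eb_e\le\mathrm e^2N$. By Cauchy's inequality, the third sum in (15) is therefore at least $-\frac12$ times the first.

The identity (15) also holds for a single $\mathcal L_e$, with both indices equal to $e$. In that case the third term is $\preceq$ the first. Comparing the two identities gives
$$\nu\big((\mathcal L_eh)^2\big)\preceq\nu\big((\mathcal Lh)^2\big).$$
Since $\mathcal L_eh$ has zero conditional mean in the coordinate $y_e$,
$$|\nu(G\,\mathcal Lh)|\le\sum_e|\nu(G\,\mathcal L_eh)|\preceq\Big(\sum_e\nu(\operatorname{Var}_eG)\Big)^{1/2}\nu\big((\mathcal Lh)^2\big)^{1/2}.$$

It remains to approximate $G$ in $L^2(\nu)$ by functions $\mathcal Lh$. By (13), $-\mathcal L$ is multiplication by $\sum y_e$ plus a symmetric operator bounded relative to $(1+\sum y_e)^{1/2}$. By the Kato–Rellich theorem it is essentially self-adjoint on functions of finite support. Its kernel consists of the constants, so the functions $\mathcal Lh$ are dense among those of mean zero. ∎

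**Lemma 7.** *Let $\sigma$ be a log-concave distribution on an interval of integers. Let $k$ be the number of points at which $\sigma\ge\frac18\max\sigma$. Then*
$$\operatorname{Var}_\sigma G\le\frac Ck\sum_{p=1}^{3k}\sum_y\min\{\sigma(y),\sigma(y+p)\}\big(G(y+p)-G(y)\big)^2$$
*for all bounded $G$.*

**Proof.** These $k$ points form an interval $J$ containing a mode $y_0$. Subtract from $G$ its unweighted average over $J$. If $|y-y_0|\le2k$, then
$$\sigma(y)G(y)^2\le\frac8k\sum_{y'\in J}\min\{\sigma(y),\sigma(y')\}\big(G(y)-G(y')\big)^2.$$
If $|y-y_0|>2k$ and $k\le p<2k$, let $y'$ be the point at distance $p$ from $y$ towards $y_0$. Since $y_0\pm p\notin J$, log-concavity gives $\sigma(y)\le\sigma(y')/8$. Hence
$$\sigma(y)G(y)^2\le2\sigma(y)\big(G(y)-G(y')\big)^2+\tfrac14\sigma(y')G(y')^2.$$
For fixed $p$ the map $y\mapsto y'$ is injective. Average over $p$, sum over $y$, and absorb the term $\frac14\sigma(G^2)$. ∎

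**Lemma 8.** $\ t_{\rm rel}\preceq\tau$.

**Proof.** Fix $e\notin T$ and put $P=\lceil\sqrt{x_e^*}\,\rceil$. On a line in direction $y_e$, the second difference of $-\ln\nu$ at $y_e\ge1$ lies between $1/(y_e+1)$ and $1/y_e+K^C/N$. By (13), a mode lies between $\mathrm e^{-2}x_e^*-1$ and $\mathrm e^2x_e^*$. So Lemma 7 applies on every such line, with $P\preceq k\preceq P$.

Let $1\le p\preceq P$, and put $a(x)=\min\{\mu(x),\mu(x+pv^e)\}$. We claim that
$$\sum_{x:\ x,\,x+pv^e\in\mathcal C}a(x)\big(F(x+pv^e)-F(x)\big)^2\preceq\tau\mathcal E(F).\tag{16}$$
The intermediate tables $x+tv^e$ lie in $\mathcal C$. They have measure at least $a(x)$, because $\mu$ is log-concave along lines.

The circulation $m=-Z(v^e)$ is a sum of $\preceq1$ cycles. By subadditivity, $pm$ has a filling of price $\preceq\sqrt{N\tau}$; take the empty filling if $m=0$. By (2), it can be cut into $p$ consecutive pieces so that all partial sums of the filling met in piece $t$ are within $K^C$ of $tm$.

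Build a route in $p$ rounds. In round $t$, first perform the routes of Lemma 2(b) for the cycles in piece $t$. Then perform the walks $v_f^ew_f$ for $f\in T$, backwards when $v_f^e=-1$. Finally perform the walk $w_e$. By (11), this is a route for $pv^e$.

Every walk in round $t$ starts within a small change of $x+(t-1)v^e$, and all but the last also end within one. By (9), the conductances are $\succeq N\mathrm e^{-|\gamma|}a(x)$ for a cycle $\gamma$, and $\succeq Na(x)$ for the walks $w_f$.

For the last walk, (10) gives conductances $\succeq x_e^*\,\mu(x+(t-1)v^e)$. This is at least $x_e^*a(x)$, and by (13) it is also $\succeq\mu(x+tv^e)\ge a(x)$. So it is $\succeq P^2a(x)$. The cost of the whole route is therefore
$$\preceq\big(\sqrt\tau+p/\sqrt N+p/P\big)^2\preceq\tau,$$
which proves (16).

Lemma 4 with $F=1$ shows that $\mu(\chi)>0$. So, given $F$, we may subtract a constant to make $\mu(\chi F)=0$. Apply Lemmas 6 and 7 to $G=\chi F$, extended by zero. Only pairs of points of the core contribute, and for them $|\chi(x+pv^e)-\chi(x)|^2\preceq1/N$. By (16),
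$$\mu(\chi^2F^2)\preceq\tau\mathcal E(F)+N^{-1}\mu(F^2).$$
Adding Lemma 4 gives the same bound for $\mu(F^2)$. The last term can be absorbed, since $N\ge K^C$. ∎

**Lemma 9.** $\ t_{\rm mix}\preceq\tau\ln N$.

**Proof.** We use entropy decay followed by truncation; the same scheme appears, for example, in [14]. Let $f_t$ be the density of the process with respect to $\mu$, and put $I(t)=\mu(f_t\ln f_t)$. By (8),
$$\ln f_t\le\ln(1/\mu)\le H+K^C\ln N.$$
So $I(0)\preceq N$, and Lemma 5 gives $I\preceq\tau\mathcal E(\sqrt{f_t})+\ln N$. Since $I'\le-4\mathcal E(\sqrt{f_t})$, at some time $t\preceq\tau\ln N$ we have $I(t)\preceq\ln N$.

Put $B=8(I(t)+1)$. As $\mu(f_t\ln_+f_t)\le I(t)+1$, the part of $f_t$ where $f_t>\mathrm e^B$ has mass at most $1/8$. The remaining part has $L^2$ norm at most $\mathrm e^{B/2}$. After an additional time $(B/2+2)t_{\rm rel}\preceq\tau\ln N$, the total variation distance is at most $1/8+\mathrm e^{-2}/2<1/4$. ∎

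## 4. Proof of the lower bounds in Theorem 1

Now let $L=W$. By uniqueness $x^*$ is symmetric, so
$$x_{ij}^*=\sqrt{x_{ii}^*x_{jj}^*}\,A_{ij}\le NA_{ij}.$$
By (5), the cell $(i,k)$ is heavy whenever $i$ and $k$ are adjacent.

Choose one exchange matrix from each pair $\pm s$. These matrices generate the lattice of integer matrices with zero margins. For $s=1_{kj}+1_{il}-1_{ij}-1_{kl}$ put
$$\theta_s=N^{-2}\sqrt{x_{ij}^*x_{kl}^*x_{kj}^*x_{il}^*}\ \le\ \exp(-c_{ij}-c_{kl}-c_{kj}-c_{il}).$$
For a vector of coefficients $a=(a_s)$ define $|a|^2=\sum_sa_s^2/\theta_s$.

**Lemma 10.** *For each $s$ we have $\sum_x\mu(x)q(x,x+s)\preceq N\theta_s$. Moreover, $\|x-x^*\|\preceq\sqrt N$ with $\mu$-probability at least $0.9$.*

**Proof.** Lemma 5 with $F=1$ gives $\mu(H)\preceq1$. The second assertion follows from Pinsker's inequality $H\ge\|x-x^*\|^2/(2N)$.

Some table has $H\preceq1$, so (8) gives $\mu(x)\le\mathrm e^{-H(x)+K^C\ln N}$ for all tables. There are at most $(N+1)^{n^2}$ tables. Hence the set $\{\|x-x^*\|\ge\rho N\}$ has measure at most $\mathrm e^{-\sqrt N}$.

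Take any other table with $x_{ij}x_{kl}>0$. Then $x'=x-w_{ij}-w_{kl}$ is a table, and (9) gives $\mu(x)x_{ij}x_{kl}\preceq x_{ij}^*x_{kl}^*\,\mu(x')$. Sum over $x$, and use (5) to absorb the exceptional set. This gives $\mu(x_{ij}x_{kl})\preceq x_{ij}^*x_{kl}^*$. It remains to note that
$$q(x,x+s)=N\theta_s\,\frac{x_{ij}x_{kl}}{x_{ij}^*x_{kl}^*}.\qquad∎\tag{17}$$

**Lemma 11.** *There are an integer $1\le p\le K^{-7}\sqrt N$ and a matrix $v$ with zero margins and at most $2n$ nonzero entries, all equal to $\pm1$ and in heavy cells, such that every integer solution of $\sum_sa_ss=pv$ has $|a|\succeq\sqrt{N\tau}$.*

**Proof.** Put $p_0=\lfloor K^{-7}\sqrt N\rfloor$. By subadditivity, $\Delta(p_0)\succeq\sqrt{N\tau}$. Choose $\gamma$ and $p\le p_0$ with $\operatorname{Area}(p\gamma)=\Delta(p_0)$, and put
$$v=\sum_{(k\to i)\in\gamma}(1_{ik}-1_{kk}).$$
Then $Z(v)=\gamma$, so $p\gamma=\sum_sa_sZ(s)$.

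Each $Z(s)$ is a closed walk of length $c_{ij}+c_{kl}+c_{kj}+c_{il}$. It is therefore a sum of at most $4n$ cycles, each of price at most $\theta_s^{-1/2}$. Hence $\operatorname{Area}(p\gamma)\preceq|a|$.

For a tree, take $p=p_0$ and $v=1_{ik}+1_{ki}-1_{ii}-1_{kk}$ for some edge $ik$. Then $p\le\sum_s|a_s|\preceq|a|$. ∎

**Lemma 12.** $\ t_{\rm rel}\succeq\tau$.

**Proof.** We use Håstad's transference theorem [15]. Let $\Lambda$ be a lattice of full rank in a $d$-dimensional Euclidean space, and let $a^0\notin\Lambda$. Then some nonzero linear functional $\beta$, integer on $\Lambda$, satisfies
$$\operatorname{dist}(\beta(a^0),\mathbb Z)\ge(6d^2+1)^{-1}\,|\beta|\operatorname{dist}(a^0,\Lambda),$$
where $|\beta|$ is the dual norm. The same holds for lattices of lower rank, with the loss of a factor $2$. Indeed, either apply the theorem in the span of $\Lambda$, or take a small multiple of the functional given by the component of $a^0$ orthogonal to that span.

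Take $\Lambda=\{a\text{ integer}:\sum_sa_ss=0\}$, and take an integer vector $a^0$ with $\sum_sa_s^0s=pv$. By Lemma 11 we obtain a functional $\beta(a)=\sum_s\beta_sa_s$ with
$$\operatorname{dist}(\beta(a^0),\mathbb Z)^2\succeq N\tau\sum_s\theta_s\beta_s^2>0.\tag{18}$$
Fix a table $x^0$. For $x=x^0+\sum_sa_ss$ with integer $a$, put $F(x)=\exp(2\pi\mathrm i\,\beta(a))$. This is well defined because $\beta$ is integer on $\Lambda$. By Lemma 10, $\mathcal E(F)\preceq N\sum_s\theta_s\beta_s^2$.

For $x\in\mathcal C$, the bound on $p$ gives
$$\frac{\mu(x+pv)\mu(x-pv)}{\mu(x)^2}=\prod_{e:\,v_e\ne0}\frac{(x_e!)^2}{(x_e+p)!\,(x_e-p)!}\ge\frac14.$$
So one of the two tables $x'=x\pm pv$ has $\mu(x')\ge\mu(x)/2$. With $\bar F=\mu(F)$,
$$\mu(x)|F(x)-F(x')|^2\le2\mu(x)|F(x)-\bar F|^2+4\mu(x')|F(x')-\bar F|^2.$$
Also $|F(x)-F(x')|\ge4\operatorname{dist}(\beta(a^0),\mathbb Z)$, and each $x'$ occurs at most twice. Summing over $\mathcal C$ gives $\operatorname{Var}_\mu F\succeq\operatorname{dist}(\beta(a^0),\mathbb Z)^2$. By (18), $\operatorname{Var}_\mu F\succeq\tau\mathcal E(F)$. ∎

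**Lemma 13.** $\ t_{\rm mix}\succeq\tau\ln N$.

**Proof.** We always have $t_{\rm mix}\ge t_{\rm rel}\ln2$. So we may assume $\ln N\ge K^{C'}$, where $C'$ is a large absolute constant. Below, $M$ denotes quantities bounded by $\exp(K^C)$ with $C$ independent of $C'$. Thus $M\le N^{0.001}$.

On matrices with zero margins use the scalar product $\langle z,z'\rangle=\sum_ez_ez_e'/\xi_e^*$, with norm $|z|_\circ$. By (17), the drift of $z=x-x^*$ is $-\mathcal Az+R(z)$, where
$$\mathcal Az=\sum_s\theta_s\langle s,z\rangle s,\qquad|R(z)|_\circ\le M|z|_\circ^2/N.$$
The operator $\mathcal A$ is positive definite and has norm at most $M$. Let $\lambda_1$ be its least eigenvalue.

For $v$ from Lemma 11, the real coefficients $a_s=\theta_s\langle s,\mathcal A^{-1}v\rangle$ satisfy
$$\sum_sa_ss=v,\qquad|a|^2=\langle v,\mathcal A^{-1}v\rangle\preceq1/\lambda_1.$$
Rounding $pa$ to integers leaves a remainder that is a sum of $\preceq1$ exchanges. Lemma 11 therefore gives $\sqrt{N\tau}\preceq\sqrt{N/\lambda_1}+M$. Hence $\lambda_1\le\lambda_0:=K^C/\tau$. Put $t_0=\ln N/(12\lambda_0)$. Since $\tau\le\exp(K^C)$, we have $t_0\le N^{0.001}$.

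Let $w$ be a unit eigenvector for $\lambda_1$. The matrix $x^*+N^{2/3}w$ is positive and has integer margins, so it can be rounded to a table, changing each entry by less than one. Start the process there.

Let $Y$ be the martingale part of $z(t)$. The jumps have size at most $M$ and total rate at most $MN$. By Doob's inequality, $\sup_{t\le t_0}|Y|_\circ\le7N^{0.502}$ with probability at least $0.9$. On this event, and as long as $|z|_\circ\le2N^{2/3}$, variation of constants gives
$$|z(t)-\mathrm e^{-t\mathcal A}z(0)|_\circ\le t_0\sup|R|_\circ+(1+t_0M)\sup|Y|_\circ\le N^{0.51}.$$
This estimate prevents exit from that ball before time $t_0$. Since $\mathrm e^{-\lambda_1t_0}\ge N^{-1/12}$, it also gives $|z(t_0)|_\circ\ge\frac12N^{7/12}$.

Under $\mu$, Lemma 10 gives $|z|_\circ\le N^{0.51}$ with probability at least $0.9$. So the total variation distance at time $t_0$ is at least $0.8$. ∎

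Lemmas 8, 9, 12 and 13 prove Theorem 1.

## 5. Proof of Theorem 2

It suffices to show that $p\,\mathrm e^{\ell/2}\le\Delta(p)\le2np\,\mathrm e^{\ell/2}$. For a tree this is immediate.

Choose faces $f,f'$ attaining $\ell$, and a cycle $\gamma$ separating them. The difference of the winding numbers around $f$ and $f'$ is a linear function of a circulation. It equals $\pm1$ on cycles that separate the two faces and $0$ on all other cycles. So a filling of $p\gamma$ contains at least $p$ separating cycles, each of price at least $\mathrm e^{\ell/2}$. This is the lower bound.

For the upper bound we use the relation between short cycles and dual cuts, as in [16]. Minimum cuts of the dual graph, with lengths as capacities, are shortest separating cycles of $\Gamma$. By the Gomory–Hu theorem [17], there is a tree on the set of faces with the following property. Deleting any tree edge $ff'$ splits the faces into two sets whose common boundary is a shortest cycle separating $f$ from $f'$. There are fewer than $2n$ such cycles, and each has length at most $\ell$.

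The indicator of the faces inside any cycle $\gamma$ is a constant plus a combination, with coefficients $0,\pm1$, of the indicators of these sets, one for each tree edge. Taking boundaries gives $\operatorname{Area}(\gamma)\le2n\,\mathrm e^{\ell/2}$. ∎

**Remark.** We close with a related known result. For weights $A_{ij}\in\{0,1\}$, fixed types and fixed proportions, and under irreducibility and feasibility assumptions, Kortchemski, Bušić and Massoulié [6] prove cutoff as $N\to\infty$. Its location is determined by the linearized kinetic equation. Theorem 1 is less precise: it loses a power of $K$, it does not assert cutoff, and its lower bounds require $L=W$. It holds, however, uniformly over networks as soon as $N\ge K^C$. Example 3 shows that in this range the linearized equation alone does not determine the time of convergence.
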